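\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}

\title{The cost of a small permutation $p$-value\\ in two-group distance-based regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudo-$F$ and square-root $F$-type statistics of distance-based regression are calibrated either by permutation, which needs about $1/p$ draws, or by a chi-squared mixture, which rests on a limit theorem at fixed levels. We study the cost of obtaining the permutation $p$-value with small relative error. We consider $n$ subjects in two groups of comparable sizes and a positive semidefinite similarity matrix. For the centered matrix used by the test, let $N$ be the ratio of the largest eigenvalue to the largest diagonal entry, and let $r$ be the effective rank. Assume that $L\asymp r+\log(1/p)$ is at most a small multiple of $N$. Put $\kappa=1/2$ for equal groups and $\kappa=1/3$ otherwise. We give a randomized algorithm that attains any fixed relative accuracy in time $n^{O(1+L/N^\kappa)}$. For equal groups and $L=N^\alpha$ with $1/2<\alpha<1$, this exponent is optimal up to logarithmic factors under the randomized exponential time hypothesis. We also prove that the chi-squared mixture has vanishing relative error when $L=o(N^\kappa)$, and that approximation within a factor of two is NP-hard when $L=N^\alpha$ with $\kappa<\alpha<1$. In the worst case, therefore, no polynomial-time method extends the range of the mixture by a power of $N$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
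\end{abstract}

\noindent{\bf Keywords} Chi-squared-type mixture, Computational complexity, Importance sampling, Moderate deviations, Permutation test, Pseudo-$F$ test.

\section{Introduction}

Distance-based regression \cite{MA} tests whether the pairwise similarities of subjects are associated with a predictor. It is a standard tool in ecology, genomics and microbiome research. Its pseudo-$F$ statistic is usually calibrated by permutation, and resolving a $p$-value of size $p$ in this way takes about $1/p$ permutations. To avoid this cost, Shi, Zhang, Liu and Li \cite{SZLL} derived a chi-squared mixture as the limiting null distribution. They also introduced a statistic based on the square root of the similarity matrix, with a limit of the same form. A limit in distribution, however, says little about the very small $p$-values for which resampling is expensive. Two questions remain. How far into the tail is the mixture correct? Beyond that point, what does the correct $p$-value cost?

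Methods for small permutation $p$-values include adaptive importance sampling \cite{SKLJ}, partitioning of the permutations \cite{Segal}, geometric approximation \cite{He} and extrapolation of the tail \cite{Peschel}. We know of no bound on both relative error and running time for these methods that covers quadratic statistics of growing rank. On the analytic side, Kolassa and Robinson \cite{KR} gave saddlepoint approximations for permutation statistics in fixed dimension. Fang, Liu and Shao \cite{FLS} obtained the range $\log(1/p)=o(n^{1/3})$ for quadratic forms of independent sums, with a bound that depends on the dimension and the determinant. Relative errors of normal approximations are studied in \cite{FK} for homogeneous sums and in \cite{LSX} for double-index permutation statistics. Tail inequalities for the latter are given in \cite{ZXDH}.

The closest algorithmic results concern Ising models. Koehler, Lee and Risteski \cite{KLR} sample from such a model in time exponential in its number of outlying eigenvalues. Jain, Koehler and Risteski \cite{JKR} approximate its log partition function, with a large additive error, in subexponential time. In our problem there can be of order $\log(1/p)$ leading eigenvalues, and the target is a tail probability with small relative error.

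We address both questions for two groups and positive semidefinite similarities. The results involve an effective sample size $N$ and a depth $L\asymp r+\log(1/p)$, where $r$ is the effective rank, and they require $L\le cN$. Our main result is an algorithm for the permutation $p$-value with running time $n^{O(1+L/N^{\kappa})}$, where $\kappa=1/2$ for equal groups and $\kappa=1/3$ otherwise. For equal groups we prove a lower bound that matches it under the randomized exponential time hypothesis. When $r\lesssim\log(1/p)\asymp N^\alpha$ with $1/2<\alpha<1$ and $n\le N^2$, the worst-case cost is then
\[
(1/p)^{N^{-1/2+o(1)}},
\]
compared with $1/p$ for resampling. We also show that the mixture is accurate for $L=o(N^\kappa)$ and that the problem is NP-hard at larger powers of $N$. In particular, for powers between $N^{1/3}$ and $N^{1/2}$ the problem is easy for equal groups and NP-hard for unequal groups. For unequal groups we locate this threshold but do not determine the optimal running time beyond it.

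Section 2 defines the statistics and the parameters. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

\section{Test statistics}

Let $S$ be a positive semidefinite $n\times n$ similarity matrix. Put ${\bf H}={\bf I}_n-{\bf 1}_n{\bf 1}_n^\top/n$ and $\tilde S={\bf H}S{\bf H}\ne0$. Suppose that $qn$ subjects are cases, where $q_0\le q\le1-q_0$ for a fixed $q_0>0$. The standardized predictor $x$ has entries $\sqrt{(1-q)/q}$ for cases and $-\sqrt{q/(1-q)}$ for controls, so that $\sum_ix_i=0$ and $\|x\|^2=n$.

Let $A$ be $\tilde S$ for the pseudo-$F$ test and $\tilde S^{1/2}$ for the square-root test, rescaled to have largest eigenvalue one. Write
\[
Q(w)=w^\top Aw,\qquad t=Q(x),\qquad r=\tr A .
\]
With $H_X=xx^\top/n$, both statistics have the form
\[
T=\frac{\tr(H_XA)}{\tr\{({\bf I}_n-H_X)A\}/(n-1)}=\frac{(n-1)t}{nr-t},
\]
which increases with $t$. Let $\xi$ be a uniformly random rearrangement of $x$, let $g\sim N(0,{\bf I}_n)$, and put $\bar G(u)=P\{Q(g)\ge u\}$. The permutation $p$-value and the mixture $p$-value of \cite{SZLL} are
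\[
p=P\{Q(\xi)\ge t\},\qquad \hat p=\bar G(rT).
\]

Constants $c,C$ and those implicit in $O(\cdot)$ depend only on $q_0$ unless stated otherwise, and may change between occurrences.

\begin{assumption}\label{as}
The numbers $N$ and $L$ satisfy $\max_iA_{ii}\le1/N$ and $\max(2,t+r)\le L\le cN$, where $c$ is sufficiently small.
\end{assumption}

Since $1\le r\le n/N$, we have $N\le n$. No condition is placed on the dimension or the distribution of the responses beyond Assumption \ref{as}, which can be checked from the data. Define
\[
(\kappa,\delta)=\begin{cases}(1/2,\ L/N),&q=1/2,\\ (1/3,\ \sqrt{L/N}),&q\ne1/2,\end{cases}
\qquad \cE=L\delta .
\]
Thus $\cE\to0$ exactly when $L=o(N^\kappa)$.

\section{Theoretical properties and implementation}

\subsection{The null distribution in the tail}

We first compare smoothed tails. Let $\ell(v)=1/(1+e^{-v})$ and $X=\sqrt{(n-1)/n}\,\xi$.

\begin{lemma}\label{lem:int}
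Under Assumption \ref{as}, let $u\in\R$, $1\le\beta\le\sqrt{N/L}$ and $F(w)=\ell(\beta\{Q(w)-u\})$. Then
\[
\big|\{EF(X)\}^{1/L}-\{EF(g)\}^{1/L}\big|\le C\beta^4\delta .
\]
\end{lemma}

Because of the $L$th roots, this bound remains informative for probabilities of order $e^{-L}$.

\begin{theorem}\label{thm:mix}
Under Assumption \ref{as}, both tests satisfy $|\log(p/\hat p)|\le C(\cE+\cE^{1/10})$. In particular, $p/\hat p\to1$ if $L=o(N^\kappa)$.
\end{theorem}

The proof applies to any threshold $t\ge0$, attained or not. Hence the test that rejects when $\hat p\le\alpha_0$ has size $\alpha_0\{1+o(1)\}$, conditionally on the responses and the group sizes, whenever $r+\log(1/\alpha_0)=o(N^\kappa)$. The proof also gives $e^{-CL}\le p\le e^{r-ct}$. The smallest admissible $L$ is therefore of the same order as $r+\log(1/p)$.

\subsection{Computing the permutation $p$-value}

Assumption \ref{as} is in force throughout this subsection, and we take $t>0$. Let $B=A^{1/2}$ have rows $b_i^\top$, so that $\|b_i\|^2\le1/N$. For a labeling $\xi$ write $y=B\xi$, and let $\cR=\{\xi:\|y\|^2\ge t\}$. For $z\in\R^n$ define
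\[
M(z)=Ee^{z^\top y},\qquad P_z(\xi)=P(\xi)e^{z^\top y}/M(z),\qquad \pi(z)=P_z(\cR).
\]
The law $P_z$ is that of independent Bernoulli labels conditioned on their sum. Dynamic programming evaluates $M(z)$ and samples from $P_z$ in polynomial time \cite{CDL}.

We draw $z$ at random and then draw $\xi$ from $P_z$. This is the Hubbard--Stratonovich device, also used in \cite{FLS,KLR}. Let $\phi_\theta$ be the density of $N(0,\theta{\bf I}_n)$ and let $\Gamma=\{z:1/4\le\pi(z)\le3/4\}$. The first lemma bounds the weight of the tilts in $\Gamma$ by the unknown $p$ itself.

\begin{lemma}\label{lem:bd}
For $0<\theta\le2$, we have $e^{-\theta t/2}\int_\Gamma\phi_\theta(z)M(z)\,dz\le Cn^2p$.
\end{lemma}

Next we approximate $\log M$ locally by quadratics. Put
\[
k=\lceil L/N^\kappa\rceil,\qquad \eta=\sqrt{L/(Nk)},\qquad \rho=(L\eta^4)^{1/6}.
\]
Then $k\le L$ and $L/N^2\le\rho^6\le L/N$. Let $\Lambda(a)=\log Ee^{a\xi_1}$ and
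\[
K(z)=\min_{a\in\R}\sum_i\Lambda(b_i^\top z+a),\qquad \Sigma(z)=\nabla^2K(z),\qquad \cO=\{z:\|Bz\|_\infty\le c_0\},
\]
where $c_0$ is a small constant.

\begin{lemma}\label{lem:K}
{\rm(a)} For all $z$, $|\log M(z)-K(z)|\le\log(n+1)$.

{\rm(b)} On $\cO$, $A/2\preceq\Sigma(z)\preceq2A$. If $2u\in\cO$, then $\theta\Sigma(\theta u)$ is nondecreasing in $\theta\in(0,2]$ in the semidefinite order.

{\rm(c)} Suppose that $z,z+d\in\cO$, that $\|Bz\|,\|Bd\|\le C'\sqrt L$, and that $\|Bd\|_6\le C'\rho$. Then the second-order Taylor expansion of $K$ about $z$ has error $O(k)$ at $z+d$, with a constant depending also on $C'$.
\end{lemma}

Let $\mathcal U$ be the set of vectors of norm at most $2\sqrt L$ that are sums of at most $k$ terms $\pm N\eta b_i$. For $u\in\mathcal U$, let $\theta_u$ be the largest $\theta\le2$ for which the $k$th largest eigenvalue of $\theta\Sigma(\theta u)$ is at most one. Lemma \ref{lem:K}(b) gives $\theta_u\ge1/2$. Let $\Pi_u$ project onto $k$ leading orthonormal eigenvectors of $\Sigma(\theta_uu)$.

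A \emph{cell} is a pair $s=(u,w)$, where $w$ is a combination of these eigenvectors with integer coefficients of size at most $\sqrt L+1$. There are $n^{O(k)}$ cells. With a large absolute constant $C_0$, let
\[
D=\{d:\ \|Bd\|\le C_0\sqrt L,\ \ \|Bd\|_6\le C_0\rho,\ \ \|d\|\le C_0\sqrt n\}.
\]
For $\xi\in\cR$, write $\bar y=\sqrt t\,y/\|y\|$.

\begin{lemma}\label{lem:cover}
Each $\xi\in\cR$ can be assigned a cell $s(\xi)=(u,w)$, deterministically and in polynomial time, so that for every $0<\theta\le2$ the law $N(\theta\bar y,\theta{\bf I}_n)$ gives probability at least $1/4$ to
\[
D_\theta(\xi)=\{z\in\theta u+D:\ \|\Pi_u(z-\theta w)\|^2\le C_0\theta k,\ \ z^\top y\ge0\}.
\]
\end{lemma}

Let $K_{u,\theta}$ be the second-order Taylor polynomial of $K$ about $\theta u$. For each cell define
\[
f_{s,\theta}(z)=e^{-\theta t/2}\phi_\theta(z)\exp\Big\{K_{u,\theta}(z)-\frac2\theta\|\Pi_u(z-\theta w)\|^2\Big\}I\{z\in\theta u+D\},
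\qquad Z_s(\theta)=\int f_{s,\theta}.
\]

\begin{lemma}\label{lem:mass}
For every cell $s=(u,w)$, the function $f_{s,\theta}$ is log-concave when $0<\theta\le\theta_u$, and
\[
\min_{1/n\le\theta\le\theta_u}Z_s(\theta)\le n^{Ck}p .
\]
\end{lemma}

This is the central step. As $\theta$ increases, the tilts drawn from $f_{s,\theta}$ may reach $\Gamma$ while their law is still log-concave, and then Lemma \ref{lem:bd} applies. If $k$ unstable directions appear first, some combination of them is spread thinly over the subjects. The quadratic approximation stays valid along that combination, and we can follow it to $\Gamma$. Enumerating a few leading directions is an idea from \cite{ABS,KLR}, and covering a set of gradients is an idea from \cite{CD}.

\medskip
\noindent{\bf An importance sampling procedure}\\
{\bf\textit{Step 1.}} If $L<\log n$, use ordinary permutation sampling. Otherwise list the cells.\\
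{\bf\textit{Step 2.}} For each cell, find $\theta=\theta(s)\in[1/n,\theta_u]$ that minimizes $Z_s(\theta)$ up to a constant factor.\\
{\bf\textit{Step 3.}} For each cell, draw $z$ from $f_{s,\theta}/Z_s(\theta)$ and $\xi$ from $P_z$. Set $W_s=0$ unless $\xi\in\cR$, $s(\xi)=s$ and $z\in D_\theta(\xi)$. If these conditions hold, count the number $J$ of independent draws from $N(\theta\bar y,\theta{\bf I}_n)$ needed to hit $D_\theta(\xi)$, and set
\[
W_s=J\,Z_s(\theta)\,\frac{M(z)e^{-z^\top y}\phi_\theta(z-\theta\bar y)}{f_{s,\theta}(z)} .
\]
{\bf\textit{Step 4.}} Repeat Step 3 independently $\lceil n^{Ck}\varepsilon^{-2}\rceil$ times, and return the average $\tilde p$ of $\sum_sW_s$.

\begin{theorem}\label{thm:alg}
Under Assumption \ref{as}, for either test and any $0<\varepsilon<1$, the procedure can be implemented in time
\[
\varepsilon^{-C}\,n^{C(1+L/N^\kappa)}
\]
so that $|\tilde p/p-1|\le\varepsilon$ with probability at least $2/3$.
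\end{theorem}

Time is counted in operations on real numbers. Rounding for rational $A$ is discussed at the end of the proof.

\subsection{Hardness analysis}

Fix a rational $q$ and let $N$ be a multiple of its denominator. Divide $n=mN$ subjects into $m\le N$ blocks of size $N$. For a nonzero subspace $V\subset\R^m$ orthogonal to ${\bf 1}_m$, with orthogonal projection $P_V$, take
\begin{equation}\label{eq:block}
S=P_V\otimes({\bf 1}_N{\bf 1}_N^\top/N).
\end{equation}
This matrix is a centered projection, so $A=S$ for both tests. Moreover $A_{ii}\le1/N$ and $r\le m$. A \emph{sign vector} is a vector with entries $\pm1$.

\begin{lemma}\label{lem:type}
For the matrix \eqref{eq:block}, let $1\le t\le cN$.

{\rm(a)} With $\mu_3=(1-2q)/\sqrt{q(1-q)}$ and $\beta(V)=\max\{\sum_av_a^3:v\in V,\|v\|=1\}$,
\[
\log p=-\frac t2+\frac{|\mu_3|\beta(V)}6\,\frac{t^{3/2}}{N^{1/2}}+O\Big(\frac{t^2}N+m\log n\Big).
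\]

{\rm(b)} Let $q=1/2$. If $V$ contains a sign vector, then
\[
\log p=-\frac t2-\frac{t^2}{12Nm}\{1+O(t/N)\}+O(m\log n).
\]
If every sign vector has squared distance at least $\gamma m$ from $V$, and $t/N\le\gamma/4$, then
\[
\log p\le-\frac t2-\Big(1+\frac\gamma4\Big)\frac{t^2}{12Nm}+Cm\log n .
\]
\end{lemma}

The first correction to the chi-squared tail is thus the value of an optimization problem over $V$, and this problem can encode satisfiability. The randomized exponential time hypothesis (ETH) states that no bounded-error algorithm decides 3-SAT with $d$ clauses in time $2^{o(d)}$; see \cite{IPZ}.

\begin{theorem}\label{thm:hard}
Fix rational numbers $q\in(0,1)$ and $\alpha\in(\kappa,1)$. Consider inputs in which $S$ is a projection with rational entries of $n^{O(1)}$ bits, $n\le N^2$, and Assumption \ref{as} holds with $L=N^\alpha$. For either test:

{\rm(i)} Approximating $p$ within a factor of two is NP-hard.

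{\rm(ii)} If $q=1/2$ and the randomized ETH holds, no algorithm achieves this with probability $2/3$ on all such inputs in time $\exp\{LN^{-1/2}(\log N)^{-C}\}$, where $C$ is an absolute constant.
\end{theorem}

On the inputs in (ii), Theorem \ref{thm:alg} takes time $\exp\{O(LN^{-1/2}\log N)\}$.

\section{Examples}

For the linear kernel $S=YY^\top$, both choices of $A$ are dominated by the hat matrix of the centered responses. One may therefore take $1/N$ to be the largest leverage, and $r$ is at most the number of responses. With $d$ responses and leverages of order $d/n$, the mixture is accurate when $d+\log(1/p)=o\{(n/d)^\kappa\}$.

The term $\cE$ in Theorem \ref{thm:mix} is needed even at rank one. Let $1\le t=o(N)$ in \eqref{eq:block}. For $r=1$ we have $\log\hat p=-T/2+O(\log n)$. If $q=1/2$ and $V$ is spanned by $(1,-1)$, Lemma \ref{lem:type} gives
\[
\log(p/\hat p)=\{5/24+o(1)\}\,t^2/N+O(\log n).
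\]
If $q\ne1/2$ and $V$ is spanned by $(2,-1,-1)$, it gives
\[
\log(p/\hat p)=\{|\mu_3|/(6\sqrt6)+o(1)\}\,t^{3/2}/N^{1/2}+O(\log n).
\]
In both cases the mixture overstates significance once the leading term dominates $\log n$.

\section{Conclusion}

For two groups and a positive semidefinite similarity matrix, the chi-squared mixture is accurate up to depth $o(N^{1/2})$ in balanced designs and $o(N^{1/3})$ in unbalanced ones. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time moment correction, saddlepoint formula or sampling scheme improves these powers for all matrices. Deeper $p$-values, up to depth $cN$, can still be computed with an exponent far smaller than that of resampling. In balanced designs that exponent is essentially optimal under the randomized ETH.

The lower bounds are worst-case statements, and structured matrices may be easier. Our procedure uses general log-concave integration. We have not optimized its constants or tested it numerically. The optimal exponent for unequal groups beyond the threshold, and the extension to several predictors, remain open.

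\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:int}.}

We combine Gaussian interpolation with Stein's exchangeable pairs. As in \cite{FK}, we use moments of order $\log(1/p)$. For $0<\tau<1$ let $W=\sqrt\tau X+\sqrt{1-\tau}\,g$, with $g$ independent of $X$. Put $\Phi(\tau)=EF(W)$ and $\Psi(w)=EF(\sqrt\tau w+\sqrt{1-\tau}\,g)$. Gaussian integration by parts gives
\begin{equation}\label{eq:der}
\Phi'(\tau)=\frac1{2\tau}E\{X^\top\nabla\Psi(X)-\Delta\Psi(X)\}.
\end{equation}

For a list $I$ of indices, let $R_l(I)$ be the supremum of the absolute values of the $l$th partial derivatives of $\Psi$ in the variables of $I$. The supremum runs over points that agree with $X$ outside $I$ and have all coordinates in $[\min_iX_i,\max_iX_i]$. Put $\bar R_l=nER_l(I)$, where $I$ consists of seven independent uniform indices. A list of at most seven indices made of independent uniform tuples of distinct indices has bounded density relative to independent sampling. For such a list, $ER_l=O(\bar R_l/n)$.

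\emph{Swapping two coordinates.} Let $\partial_{ij}=\partial_i-\partial_j$ and $\psi(v)=\Psi(X+v(X_j-X_i)(e_i-e_j))$. Exchangeability gives $E\psi'(1)=-E\psi'(0)$ and $E\psi''(1)=E\psi''(0)$. The trapezoid rule for $\int_0^1\psi''$ then yields
\[
-2E\psi'(0)=E\psi''(0)+O\{ER_4(i,j)\}.
\]
We sum this over $i\ne j$. Since $\sum_iX_i=0$, the sum of $\psi'(0)$ is $-2nX^\top\nabla\Psi$. Since $A{\bf 1}_n=0$, we have $\sum_{i\ne j}\partial_{ij}^2\Psi=2n\Delta\Psi$. With $\varphi(a,b)=(a-b)^2-2$, this gives
\begin{equation}\label{eq:stein}
E(X^\top\nabla\Psi-\Delta\Psi)=\frac1{4n}\sum_{i\ne j}E\{\varphi(X_i,X_j)\partial_{ij}^2\Psi(X)\}+O(\bar R_4).
\end{equation}
The scaling of $X$ ensures that $E\varphi(X_i,X_j)=0$.

\emph{Decoupling.} Let $I$ be a tuple of distinct indices, and let $I'$ be an independent uniform tuple of distinct indices of the same length. Obtain $X'$ by a permutation of the coordinates in $I\cup I'$, depending only on $(I,I')$, such that $X'_I=X_{I'}$. When the tuples are disjoint, use the coordinatewise swap. Given $I'$, the vector $X'$ has the law of $X$. Also $X_{I'}$ is independent of $X$. Hence, if $E\chi(X_I)=0$,
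\begin{equation}\label{eq:dec}
E\{\chi(X_I)H(X)\}=E[\chi(X_{I'})\{H(X')-H(X)\}]
\end{equation}
for any function $H$. Taking $\chi=\varphi$ and $H=\partial_{ij}^2\Psi$ shows that \eqref{eq:stein} is $O(\bar R_3+\bar R_4)$.

Now let $q=1/2$ and write $I'=(i',j')$. The tuples overlap with probability $O(1/n)$, and given the pattern of overlap the distinct indices are uniform. Overlaps therefore contribute $O(\bar R_3/n)$. For disjoint tuples,
\[
H(X')-H(X)=(X_{i'}-X_i)\partial_{ii'}H(X)+(X_{j'}-X_j)\partial_{jj'}H(X)+O\{R_4(i,j,i',j')\}.
\]
The factor $\varphi(X_{i'},X_{j'})(X_{i'}-X_i)$ is odd in $X$ and so has mean zero. The same holds for the factor involving $j$. A second use of \eqref{eq:dec}, with three new indices, bounds these terms by fourth derivatives. Thus \eqref{eq:stein} is $O(\bar R_4+\bar R_3/n)$ when $q=1/2$.

\emph{Bounding the derivatives.} Put $\gamma_i=\beta|(AW)_i|+(\beta A_{ii})^{1/2}$. The first four derivatives of $\ell$ are bounded in size by $C\ell$, and $\ell(a+b)\le\ell(a)e^{|b|}$. Also $|A_{ij}|\le\max(A_{ii},A_{jj})$ and $\beta A_{ii}\le1$. The chain rule gives, for $l=3,4$,
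\[
\bar R_l\le C\tau^{l/2}E\Big\{F(W)e^{C\max_i\gamma_i}\sum_i\gamma_i^l\Big\}.
\]
Since $0\preceq A\preceq{\bf I}_n$, we have $\sum_i\gamma_i^2\le2\beta^2\{Q(W)+L\}$ and $\max_i\gamma_i^2\le2\beta^2\{Q(W)+L\}/N$. Using $\beta^2/N\le1/L$, we obtain for any fixed $c_1>0$
\[
\bar R_l\le C\tau^{l/2}\beta^lL(L/N)^{l/2-1}E\{F(W)e^{c_1Q(W)/L}\}.
\]

The coordinates of $X$ are bounded and negatively associated \cite{JP}. Split a vector $h$ into its positive and negative parts. The Cauchy--Schwarz inequality and Hoeffding's lemma then give $Ee^{h^\top W}\le e^{C\|h\|^2}$. Substitute $h=\sqrt{2c_1}A^{1/2}g'$, with $g'$ an independent copy of $g$, and use $Ee^{Q(g')/4}\le e^{r/2}$. For small $c_1$ and all $0\le\tau\le1$, we get
\begin{equation}\label{eq:exp}
Ee^{c_1Q(W)}\le e^r\le e^L .
\end{equation}
By H\"older's inequality and $F\le1$, it follows that $E\{F(W)e^{c_1Q(W)/L}\}\le e\,\Phi(\tau)^{1-1/L}$. Insert these bounds in \eqref{eq:der}, noting that $\sqrt{L/N}/n\le L/N$. The result is $|(\Phi^{1/L})'|\le C\beta^4\delta$, and integration over $\tau$ completes the proof.

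\subsection*{Proof of Theorem \ref{thm:mix}.}

The $\chi_1^2$ law has decreasing failure rate. Therefore $P(\chi_1^2\ge a+v)\ge P(\chi_1^2\ge a)P(\chi_1^2\ge v)$ for all real $a$ and $v\ge0$. Since $Q(g)$ is the sum of a $\chi_1^2$ variable and an independent term,
\begin{equation}\label{eq:shift}
|\log\bar G(u+v)-\log\bar G(u)|\le C(|v|+|v|^{1/2}),\qquad u,v\in\R .
\end{equation}
In particular, $\bar G(u)\ge e^{-CL}$ for $u\le2L$.

If $\zeta$ is standard logistic, then $E\ell(\beta\{Q(g)-u\})=E\bar G(u+\zeta/\beta)$. By \eqref{eq:shift}, this equals $\bar G(u)e^{O(\beta^{-1/2})}$ for $\beta$ above a constant $\beta_0$.

Put $t_0=(n-1)t/n$, so that $p=P\{Q(X)\ge t_0\}$. Let $0<v\le L$ and $\beta\ge\beta_0$, and suppose that $\beta^4\delta$ is sufficiently small. Lemma \ref{lem:int} shows that, for $|u-t_0|\le v$,
\[
\big|\log E\ell(\beta\{Q(X)-u\})-\log\bar G(t_0)\big|\le\Theta:=C_2(\beta^4\cE+\beta^{-1/2}+v+v^{1/2}).
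\]
For all real $a$ and $b>0$,
\[
\ell(a-b)-2e^{-b}\ell(a)\le I\{a\ge0\}\le(1+e^{-b})\ell(a+b).
\]
Taking $a=\beta\{Q(X)-t_0\}$ and $b=\beta v$, we find
\[
e^{-\Theta}-2e^{\Theta-\beta v}\le p/\bar G(t_0)\le(1+e^{-\beta v})e^{\Theta}.
\]

If $\cE$ is below a small constant $\epsilon_0$, take $\beta=\cE^{-2/9}$ and $v=\beta^{-1}\log\beta$. Both bounds are then $1+O(\cE^{1/10})$.

If $\cE\ge\epsilon_0$, fix $\beta\ge\max(\beta_0,\epsilon_0^{-1/4},8C_2+2)$ and take $v=\beta^4\cE\ge1$. These choices are admissible when $c$ in Assumption \ref{as} is small. We have $\Theta\le4C_2v$ and $\beta v\ge2\Theta+2$, so $\log\{p/\bar G(t_0)\}=O(\cE)$.

Finally, $0\le rT-t_0\le2L^2/n\le2\cE$. By \eqref{eq:shift} we may replace $\bar G(t_0)$ with $\hat p$. The bound $p\ge e^{-CL}$ follows, and $p\le e^{r-ct}$ follows from \eqref{eq:exp}.

\subsection*{Proof of Lemma \ref{lem:bd}.}

Since $\int\phi_\theta(z)e^{z^\top y}dz=e^{\theta\|y\|^2/2}$,
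\begin{equation}\label{eq:hs}
p=\int\phi_\theta(z)M(z)\,E_z\big[I\{\xi\in\cR\}e^{-\theta\|y\|^2/2}\big]\,dz .
\end{equation}
The law $P_z$ is homogeneous and strongly Rayleigh. For such laws, the lazy Metropolis chain that swaps one case with one control has spectral gap at least $1/(2n^2)$ \cite{AOR}.

Let $\partial\cR$ consist of the labelings in $\cR$ that leave $\cR$ after some swap. The Poincar\'e inequality for the indicator of $\cR$ gives $P_z(\partial\cR)\ge\pi(z)\{1-\pi(z)\}/(2n^2)$. A swap moves $y$ by at most $C/\sqrt N$, so $\|y\|^2\le t+C$ on $\partial\cR$. For $z\in\Gamma$, the expectation in \eqref{eq:hs} is therefore at least $cn^{-2}e^{-\theta t/2}$, which proves the lemma.

\subsection*{Proof of Lemma \ref{lem:K}.}

Let $a(z)$ be the minimizer in the definition of $K$, and put $h=Bz+a(z){\bf 1}_n$. Then $\sum_i\Lambda'(h_i)=0$, which implies $|a(z)|\le\|Bz\|_\infty$.

(a) Consider independent labels with case probability $q$, and the same labels exponentially tilted by $h$. The ratio $M(z)e^{-K(z)}$ is the probability of exactly $qn$ cases under the second law divided by that under the first. Under both laws the number of cases has mean $qn$. A sum of independent Bernoulli variables with an integer mean has its mode at that mean \cite{Darroch}. Both probabilities thus lie in $[1/(n+1),1]$.

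(b) Put $\sigma_i=\Lambda''(h_i)$. For a direction $d$, the derivative of $h$ is
\[
\dot h=Bd-\frac{\sum_i\sigma_i(Bd)_i}{\sum_i\sigma_i}{\bf 1}_n .
\]
Since $\sum_i\sigma_i\dot h_i=0$, the second and third derivatives of $K$ in this direction are
\begin{equation}\label{eq:K23}
\sum_i\sigma_i\dot h_i^2=\min_a\sum_i\sigma_i\{(Bd)_i+a\}^2
\qquad\text{and}\qquad\sum_i\Lambda'''(h_i)\dot h_i^3 .
\end{equation}
As $\Lambda''(0)=1$, we have $1/2\le\sigma_i\le2$ on $\cO$ for small $c_0$. Together with $Bd\perp{\bf 1}_n$, this gives the bounds on $\Sigma$.

Along $z=\theta u$ we have $|\dot h_i|\le c_0$. Since $|\Lambda'''|\le C\Lambda''$, the derivative of $\log(\theta\sigma_i)$ is at least $1/2-Cc_0>0$. Monotonicity follows from the minimum in \eqref{eq:K23}.

(c) On $\cO$, the formula for $\dot h$ gives $\|\dot h\|_j\le5\|Bd\|_j$ for every $j\ge1$. Integrating from zero gives $\|h\|\le5\|Bz\|$ at every $z\in\cO$. On the segment from $z$ to $z+d$, the third derivative in \eqref{eq:K23} is therefore bounded by
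\[
C\|Bd\|_3^3\le C\|Bd\|^{3/2}\|Bd\|_6^{3/2}\le CL^{3/2}(Nk)^{-1/2}.
\]
This is $O(k)$ when $k\ge L/N^{1/3}$. If $q=1/2$, then $|\Lambda'''(a)|\le C|a|$, and the bound improves to
\[
C\|h\|\,\|\dot h\|_6^3\le CL^2/(Nk).
\]
This is $O(k)$ when $k\ge L/N^{1/2}$.

\subsection*{Proof of Lemma \ref{lem:cover}.}

We use the perceptron iteration, starting at $u=0$. If $|b_i^\top(\bar y-u)|>\eta$ for some $i$, take the first such $i$ and add $\operatorname{sgn}\{b_i^\top(\bar y-u)\}N\eta b_i$ to $u$. This reduces $\|\bar y-u\|^2$ by more than $N\eta^2=L/k$. Since $\|\bar y\|^2\le L$, the iteration stops within $k$ steps. At that point $u\in\mathcal U$ and
\[
\|\bar y-u\|\le\sqrt L,\qquad \|B(\bar y-u)\|_6^6\le\eta^4L=\rho^6 .
\]
Round the coordinates of $\Pi_u\bar y$ to obtain $w$, so that $\|\Pi_u\bar y-w\|^2\le k$.

Let $z=\theta\bar y+\sqrt\theta g$. We have
\[
E\|Bg\|^2\le L,\qquad E\|Bg\|_6^6=15\sum_iA_{ii}^3\le15\rho^6,\qquad E\|g\|^2=n,\qquad E\|\Pi_ug\|^2=k .
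\]
By Markov's inequality, each of the four norm conditions defining $D_\theta(\xi)$ fails with probability at most $1/16$ when $C_0$ is large. The condition $z^\top y\ge0$ has probability at least $1/2$.

\subsection*{Proof of Lemma \ref{lem:mass}.}

For $\theta\le\theta_u$, Lemma \ref{lem:K}(b) gives
\[
\theta\Sigma(\theta u)\preceq\theta_u\Sigma(\theta_uu)\preceq{\bf I}_n+4\Pi_u .
\]
Hence $f_{s,\theta}$ is log-concave. On its support,
\[
\|Bz\|\le(C_0+4)\sqrt L,\qquad \|Bz\|_\infty\le4\sqrt{L/N}+C_0\rho .
\]
Below we move $z$ by a distance of at most $C_1\sqrt L$, where $C_1$ depends only on $C_0$. This changes $\|Bz\|_\infty$ by at most $C_1\sqrt{L/N}$. All points used thus lie in $\cO$ once $c$ in Assumption \ref{as} is small. By Lemma \ref{lem:K},
\begin{equation}\label{eq:app}
|\log M-K_{u,\theta}|\le Ck+\log(n+1)\quad\text{on }\theta u+D,
\qquad f_{s,\theta}\le n^{Ck}e^{-\theta t/2}\phi_\theta M .
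\end{equation}

Since $\|y\|\le\sqrt n$ and $\nabla\pi(z)=\operatorname{cov}_z(I\{\xi\in\cR\},y)$, the function $\pi$ is $\sqrt n$-Lipschitz. Let $\nu_\theta$ be the probability measure with density $f_{s,\theta}/Z_s(\theta)$, and put $\bar\pi(\theta)=\int\pi\,d\nu_\theta$. This function is continuous on $[1/n,\theta_u]$, so one of the following cases holds.

\emph{Case 1: $\bar\pi(1/n)\ge1/2$.} For $\theta=1/n$, \eqref{eq:app} gives
\[
Z_s(\theta)\le2\int f_{s,\theta}\,\pi\le n^{Ck}\int\phi_\theta M\pi
=n^{Ck}E\big[I\{\xi\in\cR\}e^{\|y\|^2/(2n)}\big]\le2n^{Ck}p .
\]

\emph{Case 2: $\bar\pi(\theta)=1/2$ for some $\theta$.} We use the following isoperimetric inequality \cite{LS}. If $S_1,S_2,S_3$ partition the support of a log-concave probability measure $\nu$, then
\[
\nu(S_3)\ge\frac{\operatorname{dist}(S_1,S_2)}{\operatorname{diam}(\operatorname{supp}\nu)}\min\{\nu(S_1),\nu(S_2)\}.
\]
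If $\nu_\theta(\Gamma)<1/8$, the sets $\{\pi<1/4\}$ and $\{\pi>3/4\}$ each have mass at least $1/8$. They are at distance at least $1/(2\sqrt n)$, and the support has diameter at most $2C_0\sqrt n$. In every case, therefore, $\nu_\theta(\Gamma)\ge c/n$. Now \eqref{eq:app} and Lemma \ref{lem:bd} give
\[
Z_s(\theta)\le Cn\int_\Gamma f_{s,\theta}\le n^{Ck}p .
\]

\emph{Case 3: $\bar\pi(\theta_u)<1/2$.} Put $\theta=\theta_u$ and $\Psi(z)=K(z)-\|z\|^2/(2\theta)$. The set $S_0=\{z\in\theta u+D:\pi(z)\le3/4\}$ has $\nu_\theta$-mass at least $1/3$. We claim that there is a unit vector $v$ with $\|Bv\|\ge1/2$ such that, for each $z\in S_0$, the function $a\mapsto\Psi(z+av)$ is within $O(k)$ of a convex function on $|a|\le C_1\sqrt L$.

If $\theta=2$, take a leading eigenvector of $A$. The function is then convex by Lemma \ref{lem:K}(b).

If $\theta<2$, the $k$th eigenvalue of $\theta\Sigma(\theta u)$ equals one. Every unit vector $v$ in the range of $\Pi_u$ then satisfies $v^\top\Sigma(\theta u)v\ge1/\theta$. Hence $\|Bv\|\ge1/2$, and $K_{u,\theta}-\|\cdot\|^2/(2\theta)$ is convex in the direction $v$. For a uniformly random such $v$,
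\[
E\|Bv\|_6^6\le15k^{-3}\sum_i\|\Pi_ub_i\|^6\le15(Nk)^{-2},
\]
because $\sum_i\|\Pi_ub_i\|^2=\tr(\Pi_uA)\le k$. Some such $v$ therefore has $\sqrt L\|Bv\|_6\le2\rho$. Lemma \ref{lem:K}(c) now proves the claim.

Next let $z\in S_0$ and $|a|=C_1\sqrt L$. Outside $\cR$ we have $\|y\|\le\sqrt L$, so
\[
1-\pi(z+av)\le e^{C_1L}M(z)/M(z+av).
\]
The function $K$ and its gradient vanish at zero. Thus $\|Bz'\|^2/4\le K(z')\le\|Bz'\|^2$ for $z'\in\cO$. If $L\ge\log n$, Lemma \ref{lem:K}(a) bounds the last display by
\[
\exp\big[L\{4+C_1+(C_0+4)^2-(C_1/2-C_0-4)^2/4\}\big],
\]
which is at most $1/4$ for large $C_1$. If $L<\log n$, the lemma needs no such argument. In that case $p\ge n^{-C}$ by Theorem \ref{thm:mix}, and $Z_s(1/n)\le n^{Ck}$ by \eqref{eq:app}.

A convex function on a symmetric interval is at least its central value on one of the two half-intervals. On that half-interval, $\Psi(z+av)\ge\Psi(z)-Ck$, while $\pi$ starts at a value at most $3/4$ and ends at a value at least $3/4$. Let $\mathcal A$ be a grid of $O(n)$ points in $[-C_1\sqrt L,C_1\sqrt L]$ that contains zero and both endpoints and has spacing at most $1/(2\sqrt n)$. On the chosen half-interval, the first grid point with $\pi\ge1/4$ gives a point of $\Gamma$. Therefore
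\[
I\{z\in S_0\}e^{\Psi(z)}\le e^{Ck}\sum_{a\in\mathcal A}I\{z+av\in\Gamma\}e^{\Psi(z+av)}.
\]
Integrate over $z$ and translate each term. Lemma \ref{lem:K}(a), \eqref{eq:app} and Lemma \ref{lem:bd} give
\[
Z_s(\theta)\le3\int_{S_0}f_{s,\theta}\le n^{Ck}e^{-\theta t/2}\int_\Gamma\phi_\theta M\le n^{Ck}p .
\]

\subsection*{Proof of Theorem \ref{thm:alg}.}

If $L<\log n$, then $p\ge n^{-C}$, and $n^C\varepsilon^{-2}$ ordinary permutations suffice. Assume that $L\ge\log n$.

We use the following result \cite{AK,LV}. Let a convex body in $\R^n$ have a membership oracle, contain a known ball of radius $n^{-C}$, and have diameter at most $n^C$. Let $\log f$ be concave, computable and $n^C$-Lipschitz on it. In time polynomial in $n/\varepsilon'$, one can sample from $f/\int f$ within total variation $\varepsilon'$. In the same time one can estimate $\int f$ with relative error and failure probability at most $\varepsilon'$.

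These conditions hold for $f_{s,\theta}$ when $1/n\le\theta\le\theta_u$, since $D$ contains the centered ball of radius $\rho\ge n^{-1/3}$. After the substitution $z=\theta u+d$, the logarithm of $f_{s,\theta}$ has $\theta$-derivative bounded by $n^C$, uniformly in $d\in D$. So $\log Z_s$ is $n^C$-Lipschitz, and Step 2 needs only a grid of $n^{O(1)}$ values. By Lemma \ref{lem:mass}, it returns $\theta(s)$ with $Z_s(\theta(s))\le n^{Ck}p$.

Suppose first that the integrals and the draws in Step 3 are exact. Given $\xi$, the mean of $J$ is the reciprocal of $\int_{D_\theta(\xi)}\phi_\theta(z-\theta\bar y)\,dz$. The other factors of $W_s$ cancel the joint density of $(z,\xi)$. Hence
\[
EW_s=P\{\xi\in\cR,\ s(\xi)=s\},\qquad E\sum_sW_s=p .
\]
On $D_\theta(\xi)$ we have $z^\top(\bar y-y)\le0$, and so
\[
e^{-z^\top y}\phi_\theta(z-\theta\bar y)=e^{z^\top(\bar y-y)}e^{-\theta t/2}\phi_\theta(z)\le e^{-\theta t/2}\phi_\theta(z).
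\]
By \eqref{eq:app},
\[
W_s\le J\,Z_s(\theta)M(z)e^{-K_{u,\theta}(z)+2C_0k}\le Jn^{Ck}p .
\]
Lemma \ref{lem:cover} bounds the conditional second moment of $J$ by a constant. There are $n^{O(k)}$ cells, so $\operatorname{var}(\sum_sW_s)\le n^{Ck}p^2$. By Chebyshev's inequality, Step 4 has relative error at most $\varepsilon/3$ with probability at least $0.9$.

Now take $\varepsilon'=(\varepsilon n^{-k})^{C}$ with $C$ large. With probability at least $0.9$, all approximate draws can be coupled to equal exact ones and all integrals have relative error at most $\varepsilon/3$. The trials defining the variables $J$ can be stopped at twenty times their expected total number, at a further cost of $0.05$ in probability. This proves the theorem.

For rational $A$, membership in $\cR$ can be decided exactly. The argument allows any deterministic assignment of cells that satisfies the bounds in the proof of Lemma \ref{lem:cover} up to constant factors. It uses $\theta_u$ and $\Pi_u$ only through matrix inequalities, in which an error of $1/n$ changes the exponents by $O(1)$. Subtracting $C\|z\|^2/n$ from $\log f_{s,\theta}$ restores concavity after rounding at the same cost. Polynomially many bits of precision therefore suffice.

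\subsection*{Proof of Lemma \ref{lem:type}.}

In this proof $y\in\R^m$ is the vector of block means of $\xi$, and $\omega=\sqrt{t/N}$. Then $Q(\xi)=N\|P_Vy\|^2$. Let $\mathcal I(a)$ be the Kullback--Leibler divergence of Bernoulli$(q+a\sqrt{q(1-q)})$ from Bernoulli$(q)$, and write $\mathcal I(y)=\sum_a\mathcal I(y_a)$.

For independent labels, each of the $(N+1)^m$ possible vectors $y$ has probability between $(N+1)^{-m}e^{-N\mathcal I(y)}$ and $e^{-N\mathcal I(y)}$. Conditioning on the number of cases multiplies the probabilities of the zero-sum vectors by a factor in $[1,n+1]$.

A zero-sum vector with small entries can be rounded to an attainable zero-sum vector, with error $O(1/N)$ in each coordinate. For a unit vector $v\in V$, apply this to $(\omega+C\sqrt m/N)v$. The result satisfies $\|P_Vy\|\ge\omega$ and $\|y-\omega v\|_1=O(m/N)$. Consequently
\begin{equation}\label{eq:type}
-N\mathcal I(\omega v)-Cm\log n\le\log p\le-N\inf_{\|P_Vy\|\ge\omega}\mathcal I(y)+Cm\log n .
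\end{equation}

(a) We have $\mathcal I(a)=a^2/2-\mu_3a^3/6+O(a^4)$ and $\mathcal I(a)\ge ca^2$. Optimizing over $v$ in \eqref{eq:type} gives the lower bound on $\log p$. For the upper bound we may assume $\|y\|\le C\omega$. Write $y=y_0+e$ with $y_0=P_Vy$. Then
\[
\mathcal I(y)\ge\tfrac12\|y_0\|^2-\tfrac16|\mu_3|\beta(V)\|y_0\|^3+\tfrac12\|e\|^2-C\omega^2\|e\|-C\omega^4 .
\]
The last three terms sum to at least $-C\omega^4$. For small $\omega$, the sum of the first two increases in $\|y_0\|\in[\omega,C\omega]$. This proves (a).

(b) Here $a^2/2+a^4/12\le\mathcal I(a)\le a^2/2+a^4/12+Ca^6$. Let $\lambda=\|y\|/\sqrt m$, and let $\sigma$ be a sign vector with $\sigma_ay_a=|y_a|$. Then
\begin{equation}\label{eq:four}
\|y\|_4^4=m\lambda^4+\sum_a(y_a^2-\lambda^2)^2\ge m\lambda^4+\lambda^2\|y-\lambda\sigma\|^2 .
\end{equation}
The first assertion follows from \eqref{eq:type} and \eqref{eq:four}, taking $v$ proportional to the sign vector in $V$.

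For the second assertion, note that $\gamma\le1$, and let $\|P_Vy\|\ge\omega$. If $\|e\|^2\ge\omega^4/m$, then $\mathcal I(y)\ge\omega^2/2+\omega^4/(2m)$, which suffices. Otherwise $\|e\|\le\omega\lambda$, and
\[
\|y-\lambda\sigma\|\ge\lambda\sqrt{\gamma m}-\|e\|\ge\tfrac12\lambda\sqrt{\gamma m}.
\]
Then \eqref{eq:four} gives $\|y\|_4^4\ge(1+\gamma/4)\omega^4/m$, as required.

\subsection*{Proof of Theorem \ref{thm:hard}.}

Constants in this proof may depend on $q$ and $\alpha$.

\emph{A gap problem for subspaces.} Dinur's PCP theorem \cite{Dinur} transforms a 3-SAT formula with $d$ clauses, in polynomial time, into one with $d'\le d(\log d)^{O(1)}$ clauses. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates at least $\gamma_0d'$ of the new clauses, where $\gamma_0>0$ is absolute. By repeating the formula we may assume $d'\ge d$.

Introduce a real variable $u_j$ for each Boolean variable, one further variable $u_0$, and two slack variables $a,b$ for each clause. Give each clause the six coordinates
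\[
(\pm u_{j_1},\ \pm u_{j_2},\ \pm u_{j_3},\ a,\ b,\ -u_0),
\]
with the signs of its literals, and require them to sum to zero. The resulting vectors form a nonzero rational subspace $U\subset\R^{m_0}$, where $m_0=6d'$, and $U$ is orthogonal to ${\bf 1}_{m_0}$. A satisfying assignment, with $u_0=1$ and suitable slacks, gives a sign vector in $U$.

Conversely, let $\sigma$ be a sign vector and let $v\in U$. After changing both signs, we may assume $u_0\ge0$. Suppose that $\sigma$ and $v$ differ by less than $1/3$ in all six coordinates of a clause. The sum of $\sigma$ over that clause is even and less than two in size, so it is zero. Its last entry is $-1$, so some literal coordinate is positive. The assignment that makes variable $j$ true when $u_j>0$ thus satisfies the clause. For an unsatisfiable formula, it follows that every sign vector has squared distance at least $\gamma m_0$ from $U$, with $\gamma=\gamma_0/54$.

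In both reductions below, the observed labeling $x$ is obtained by rounding a multiple of any nonzero vector of $V$, as in the proof of Lemma \ref{lem:type}. This gives $t$ within a factor of two of any large prescribed value that is $o(N)$.

\emph{Equal groups.} Take $V=U$ and $m=m_0$. Let $N$ be the least even integer with $N^{\alpha-1/2}\ge m\log m$, and choose $t\in[L/8,L/2]$. For large $m$ the input has the required form and has size polynomial in $d$. Moreover,
\[
t^2/(Nm)\asymp m\log^2m,\qquad m\log n=O(m\log m),\qquad t/N\to0 .
\]
Compare $\log p$ with $-t/2-(1+\gamma/8)t^2/(12Nm)$. By Lemma \ref{lem:type}(b), it lies above this value for satisfiable formulas and below it for unsatisfiable ones, by a margin that tends to infinity. An approximation within a factor of two therefore decides satisfiability. This proves (i) for $q=1/2$.

We also have $LN^{-1/2}\asymp m\log m\le d(\log d)^{O(1)}$, with an absolute exponent, and $N\ge d$. For large $C$, the running time in (ii) would be $2^{o(d)}$. This proves (ii).

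\emph{Unequal groups.} We pass from a quartic to a cubic form, as in Nesterov's reduction \cite{Nesterov}. Let $\mu=\min\{\|u\|_4^4:u\in U,\|u\|=1\}$. By \eqref{eq:four}, $\mu=1/m_0$ for satisfiable formulas and $\mu\ge(1+\gamma)/m_0$ otherwise.

For $u\in U$ and free variables $(w_{ab})_{a<b}$, give each pair $a<b$ the four coordinates
\[
u_a+u_b+w_{ab},\quad u_a-u_b-w_{ab},\quad -u_a+u_b-w_{ab},\quad -u_a-u_b+w_{ab}.
\]
The resulting vectors $v$ form a subspace $V\subset\R^m$ orthogonal to ${\bf 1}_m$, where $m=2m_0(m_0-1)$. They satisfy
\[
\|v\|^2=4(m_0-1)\|u\|^2+4\|w\|^2,\qquad \sum_jv_j^3=24\sum_{a<b}u_au_bw_{ab}.
\]
For fixed $u$ and $\|w\|$, the maximum of the cubic is $24\|w\|\{(\|u\|^4-\|u\|_4^4)/2\}^{1/2}$. Optimizing the direction of $u$ and the two norms gives
\[
\beta(V)=\frac{\sqrt{2(1-\mu)/3}}{m_0-1}.
\]
Thus $\beta(V)$ takes a known value for satisfiable formulas, and is smaller by at least $c/m$ otherwise.

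Take $N\asymp m^{l}$, where $l>\max\{6,\,2/(\alpha-1/3)\}$ is a fixed integer, and take $t\asymp m^2N^{1/3}$. For large $m$ the input again has the required form. In Lemma \ref{lem:type}(a), the main terms for the two cases differ by at least
\[
c\,t^{3/2}N^{-1/2}/m\asymp m^2 .
\]
The error terms are $O(m^4N^{-1/3}+m\log n)=o(m^2)$. An approximation within a factor of two again decides satisfiability, which completes the proof of (i).

\end{document}
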